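\documentclass[11pt]{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\head}[1]{\medskip\noindent\underline{\emph{#1}}:}

\title{Dissimilar Batch Decompositions by Counting Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When training data are supplied to a model in batches, it is desirable that few
points of a batch resemble one another. A theorem of Ganesan gives the order of
the minimum number of such batches for a random dataset with corrupted entries,
and bounds its variance in the absence of corruption. In this paper, we give a
short proof of both statements. We sort the data points into types and show, by
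writing down the batches, that the size of the most populous type determines the
minimum up to a constant factor. Binomial exponential moments then yield both
estimates. The proof uses neither random assignments nor the local lemma, works
under weaker hypotheses and closes a gap in the original treatment of corrupted
points.

\medskip\noindent\textbf{Key words:} Random Datasets; Batch Decompositions;
Improper Colouring; Periodic Tilings.

\medskip\noindent\textbf{AMS Subject Classification:} Primary: 60C05;
Secondary: 05C15, 60D05.
\end{abstract}

\section{Introduction}
A predictive model usually sees its training data one batch at a time, and a
batch made up of near copies carries little information. This leads to the
following question: how many batches are needed if no data point may share its
batch with $k$ or more points similar to it? The main theorem of
Ganesan~\cite[Theorem~1]{ganesan} answers this for random datasets in which some
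points are corrupted and each batch must receive an uncorrupted point. The
minimum number $\tau_k$ of batches is of order $\Delta/k$ with high probability,
for an explicit parameter $\Delta$. For $n$ uncorrupted points and
$k=O(\log n)$, its relative variance is $O(\Delta^{-1}\log n)$.

The argument in~\cite{ganesan} estimates the number of points similar to a given
point, assigns batches at random and applies the Lov\'asz Local Lemma separately
in the cases with and without corruption. In the former case, the small success
probability given by the local lemma must also be weighed against the
probability that some batch has no uncorrupted point.

In this paper, we replace these steps by an explicit rule for forming the
batches. The rule reduces both halves of the theorem to estimates for one
quantity, the largest number of data points of a single \emph{type}, and this is
just a maximum of Binomial random variables. Two remarks describe what we take
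from earlier work.

\head{Remark 1} The lower bound from mutually similar points in a small cube,
and the idea of bounding the variance by exposing the data in blocks, are both
from~\cite{ganesan}. For the upper bound we colour a tiling periodically. This
device is classical and is familiar from the seven-colouring of the plane;
see~\cite{marin} for the corresponding partition of a unit disk graph into seven
disjoint unions of cliques.

\head{Remark 2} Without corruption, $\tau_k$ is the $(k-1)$-improper chromatic
number of the graph joining similar points. Lov\'asz~\cite{lovasz} bounds this
number by $\lceil (D+1)/k\rceil$ for every graph of maximum degree $D$, and Kang,
M\"uller and Sereni~\cite{kang} compare it with the clique number for random unit
disk graphs. The link between colourings of random geometric graphs and maximal
local point counts is developed in~\cite{mcdiarmid,penrose}. We do not use any of
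these results.

\medskip
More recently, batch decompositions have been considered for categorical
data~\cite{ganesan_cat}, for data with anomalies~\cite{ganesan_anom} and under
constraints across batches~\cite{ganesan_ens}. These papers concern other models,
and we know of no earlier proof of the theorem besides the one
in~\cite{ganesan}. The second theorem of~\cite{ganesan}, on large subsets with a
given similarity, is a separate result that we do not discuss.

The next Section describes the model, states the theorem and proves it.
Table~\ref{tab} lists the recurring symbols.

\begin{table}[h!]
\centering
\caption{Notation.}\label{tab}
\begin{tabular}{l|l}
\textbf{Symbol} & \textbf{Meaning}\\ \hline
$X_v,\,Y_v$ & position and symbol of the data point with index $v$\\
$p_0$ & probability that an index is corrupted\\
$p_{up}$ & probability of a most likely symbol\\
$r_n$ & similarity radius\\
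$M(A)$ & largest number of indices in $A$ having a common type\\
$\mu$ & expected number of indices of a most likely type\\
$\tau_k(A)$ & fewest batches in a $k$-good decomposition of $A$
\end{tabular}
\end{table}

\section{Random Datasets}
Fix a dimension $d\ge1$. Each index $v\in[n]:=\{1,\ldots,n\}$ carries a
\emph{position} $X_v\in\mathbb{R}^d$ with density $f$ and a \emph{symbol} $Y_v$
with distribution $p(\cdot)$ on a finite set $\mathcal Y$, and is
\emph{corrupted} with probability $p_0<1$. All these choices are independent, and
$\mathcal Y$, $p(\cdot)$ and $p_0$ may vary with $n$. Two distinct indices $u$
and $v$ are \emph{similar} if $Y_u=Y_v$ and, in addition, at least one of them is
corrupted or the Euclidean distance $|X_u-X_v|$ is less than $r_n$.

Logarithms are natural and constants are independent of $n$ and $k$. As
in~\cite{ganesan}, we assume throughout that there are positive constants
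$R,a,\epsilon_{low},\epsilon_{up}$ and a cube $S_0$ of side $a$ such that
\begin{equation}\label{standing}
0<r_n\le R,\qquad f\ge\epsilon_{low}\ \text{ on } S_0,\qquad
f\le\epsilon_{up}\ \text{ on }\mathbb{R}^d.
\end{equation}
We choose coordinates so that $S_0=[0,a]^d$, and set $p_{up}:=\max_y p(y)$ and
\[
\Delta:=np_{up}\max\left(r_n^d(1-p_0),\,p_0\right).
\]

\head{Remark 3} In display (2.1) of~\cite{ganesan}, the probabilities $p_0$ and
$1-p_0$ are interchanged. We follow the notation table, statements and proofs
there, in all of which $p_0$ is the probability of corruption.

\medskip
We begin by sorting the indices. Tile $\mathbb{R}^d$ by the \emph{cells}
\[
Q_z:=\frac{r_n}{d}\left(z+[0,1)^d\right),\qquad z\in\mathbb{Z}^d.
\]
The \emph{type} of $v$ is $(z,Y_v)$ if $v$ is uncorrupted and $X_v\in Q_z$, and
is $(*,Y_v)$ if $v$ is corrupted. For $A\subseteq[n]$, let $M(A)$ be the largest
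number of indices in $A$ having a common type, and write $M:=M([n])$. Let $\mu$
be $n$ times the probability of a most likely type.

\begin{lemma}\label{lem_count}
There are constants $c_1,c_2>0$ such that $c_1\Delta\le\mu\le c_2\Delta$.
Moreover, for every nonempty deterministic set $A\subseteq[n]$,
\begin{equation}\label{moments}
\E M\ge\mu,\qquad \E e^{-M}\le e^{-\mu/2},\qquad
\E e^{M(A)}\le en\exp\left(\frac{2\mu\,\#A}{n}\right).
\end{equation}
\end{lemma}

We need two standard facts. The second is the Efron--Stein inequality;
see~\cite[Theorem~3.1]{blm}.

\begin{lemma}\label{lem_std}
$(i)$ A Binomial random variable $B$ with mean $b$ satisfies
$\E e^{B}\le e^{2b}$ and $\E e^{-B}\le e^{-b/2}$.

\noindent$(ii)$ Let $Z,Z_1,\ldots,Z_m$ be bounded functions of independent random
elements $\xi_1,\ldots,\xi_m$, where $Z_j$ does not depend on $\xi_j$. Then
$\var(Z)\le\sum_{j=1}^m\E(Z-Z_j)^2$.
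\end{lemma}

For $(i)$, the inequality $1+x\le e^x$ gives $\E e^{sB}\le\exp((e^s-1)b)$, and we
take $s=\pm1$. For $(ii)$, reveal $\xi_1,\ldots,\xi_m$ in turn. The $j$th
martingale increment of $Z$ equals that of $Z-Z_j$, so its second moment is at
most $\E(Z-Z_j)^2$, and these second moments add up to $\var(Z)$.

\begin{proof}[Proof of Lemma~\ref{lem_count}]
By independence,
\[
\mu=np_{up}\max\Big((1-p_0)\max_z\int_{Q_z}f,\ p_0\Big).
\]
Each of the integrals is at most $\epsilon_{up}r_n^d$. The one over $Q_0$ is at
least a positive constant times $r_n^d$, because $f\ge\epsilon_{low}$ on the cube
$Q_0\cap S_0$, whose side is $\min(r_n/d,a)\ge r_n\min(1/d,a/R)$. This proves the
first assertion.

The number of indices of a fixed most likely type is Binomial with mean $\mu$ and
is at most $M$. With Lemma~\ref{lem_std}$(i)$, this gives the first two bounds
in~\eqref{moments}. For the third, let $B_v$ count the indices in
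$A\setminus\{v\}$ of the same type as $v$. Given the type of $v$, this count is
Binomial with mean at most $\mu\,\#A/n$. Now take expectations in
$e^{M(A)}\le\sum_{v\in A}e^{1+B_v}$ and use Lemma~\ref{lem_std}$(i)$ again.
\end{proof}

We turn to the decompositions.

\begin{definition}[\cite{ganesan}]
Let $k\ge1$ be an integer. A partition of $A\subseteq[n]$ into \emph{batches} is
a \emph{$k$-good decomposition} if every batch has an uncorrupted index and no
index is similar to more than $k-1$ others in its batch.
\end{definition}

Let $\tau_k(A)$ be the least number of batches in a $k$-good decomposition of
$A$, with $\tau_k(\emptyset)=0$ and with $\tau_k(A)=\infty$ if there is no such
decomposition. The main result concerns $\tau_k:=\tau_k([n])$.

\begin{theorem}\label{thm}
Suppose that~\eqref{standing} holds and that
\begin{equation}\label{growth}
\frac{\Delta}{\log n}\longrightarrow\infty\qquad\text{and}\qquad
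\frac{\Delta}{n(1-p_0)}\longrightarrow0.
\end{equation}
For every constant $\gamma>0$ there are constants
$\lambda_1,\lambda_2,\lambda_3>0$ such that the following hold for all large $n$.

\noindent$(a)$ If $2\le k\le\gamma\Delta$, or if $p_0=0$ and
$1\le k\le\gamma\Delta$, then
\begin{equation}\label{dev}
\Prob\left(\frac{\lambda_1\Delta}{k}\le\tau_k\le\frac{\lambda_2\Delta}{k}\right)
\ge1-e^{-\lambda_1\Delta}.
\end{equation}
$(b)$ If $p_0=0$ and $1\le k\le\gamma\log n$, then
\begin{equation}\label{relvar}
\E\left(\frac{\tau_k}{\E\tau_k}-1\right)^2\le\lambda_3\,\frac{\log n}{\Delta}.
\end{equation}
\end{theorem}

This contains Theorem~1 of~\cite{ganesan}, which is stated in terms of
$\Lambda:=np_{up}\min(r_n^d(1-p_0),p_0)$ for $p_0>0$ and $\Lambda:=\Delta$ for
$p_0=0$. The hypotheses there are
\[
\frac{\Lambda}{\log n}\longrightarrow\infty,\qquad
(1-p_0)^{\varepsilon}\Delta\longrightarrow\infty,\qquad
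\frac{\Delta\log n}{n(1-p_0)}\longrightarrow0
\]
for some constant $\varepsilon>0$, and they imply~\eqref{growth} because
$\Lambda\le\Delta$. Part $(a)$ there is for one particular $\gamma$, has the
smaller right side $1-2ne^{-\lambda_1\Lambda}$ and, when $p_0>0$, requires
$k\ge\beta\log\Delta$ for a constant $\beta>0$, which forces $k\ge2$ for large
$n$. Part $(b)$ there is~\eqref{relvar} for some $\gamma$. Any finite number of
remaining values of $n$ is covered by decreasing $\lambda_1$ until
$1-2ne^{-\lambda_1\Lambda}<0$ for these $n$, and by increasing $\lambda_3$.

\head{Example} Take a single symbol, $f$ uniform on $[0,1]^d$ and
$p_0=r_n^d=n^{-1/2}$. Then $\Delta=\sqrt n$ and $\Lambda=\sqrt n-1$, so all the
hypotheses above hold, and $\tau_k$ is of order $\sqrt n/k$ for
$2\le k\le\sqrt n$. With probability tending to one, some index is corrupted and
hence similar to all the other $n-1$ indices. In that event $\tau_1=\infty$, so
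the condition $k\ge2$ cannot be dropped when $p_0>0$. The example also shows that
the bound $O(\Delta)$ on the number of points similar to any given point, stated
in~\cite[Lemma~1]{ganesan} and used in the local lemma argument there, can fail
at corrupted points. For the same reason, the theorem does not follow by applying
a maximum degree bound such as~\cite{lovasz} to the whole dataset.

\medskip
The proof of Theorem~\ref{thm} rests on the following deterministic comparison,
in which $K:=(d+1)^d$.

\begin{lemma}\label{lem_det}
Every realization of the dataset has the following properties.

\noindent$(i)$ $\tau_k\ge M/k$.

\noindent$(ii)$ If $A\subseteq[n]$ has no corrupted index, then
$\tau_k(A)\le K\lceil M(A)/k\rceil$.

\noindent$(iii)$ If $k\ge2$ and at least $M$ indices are uncorrupted, then
$\tau_k\le(K+1)\lceil M/(k-1)\rceil$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem_det}]
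$(i)$ Two points of a cell are less than $r_n/\sqrt d\le r_n$ apart. So indices
of a common type are pairwise similar, and a batch holds at most $k$ of them.

$(ii)$ For each type, split its indices in $A$ into groups of size at most $k$,
numbered $1,\ldots,\lceil M(A)/k\rceil$ and possibly empty. Put group $i$ of type
$(z,y)$ in the batch labelled
\[
\big(z \bmod (d+1),\ i\big),
\]
where $z$ is reduced coordinatewise, and discard empty batches. There are
$K\lceil M(A)/k\rceil$ labels. If $z\ne z'$ are congruent modulo $d+1$, then they
differ by at least $d+1$ in some coordinate, so every point of $Q_z$ is more than
$r_n$ away from every point of $Q_{z'}$. Similar indices in one batch therefore
have the same cell as well as the same symbol, and so belong to the same group.
Hence the decomposition is $k$-good.

$(iii)$ Let $q:=\lceil M/(k-1)\rceil\le M$ and start $q$ batches with one
uncorrupted index each. For every symbol $y$, share the at most $M$ indices of
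type $(*,y)$ among these batches, at most $k-1$ to each. No symbol then occurs
more than $k$ times in a batch, so each index is similar to at most $k-1$ others
in its batch. The indices left over are uncorrupted, and by $(ii)$ they need at
most $Kq$ further batches.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}$(a)$]
The number $U$ of uncorrupted indices is Binomial with mean $n(1-p_0)$, which is
at least $8\mu$ for large $n$ by~\eqref{growth} and Lemma~\ref{lem_count}.
Markov's inequality, together with~\eqref{moments} and
Lemma~\ref{lem_std}$(i)$, gives
\[
\Prob(M\le\mu/4)\le e^{-\mu/4},\qquad
\Prob(M\ge3\mu)\le en\,e^{-\mu},\qquad
\Prob(U\le3\mu)\le e^{-\mu}.
\]
Since $\mu/\log n\to\infty$, these bounds add up to at most $e^{-\mu/5}$ for
large $n$. Outside the three events we have $\mu/4<M<3\mu<U$. We apply
Lemma~\ref{lem_det}, using $(ii)$ if $p_0=0$ and $(iii)$ with $k-1\ge k/2$
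otherwise, to get
\[
\frac{c_1\Delta}{4k}\le\tau_k\le(K+1)\left(\frac{6\mu}{k}+1\right)
\le(K+1)(6c_2+\gamma)\frac{\Delta}{k}.
\]
This proves~\eqref{dev} with $\lambda_1=c_1/5$ and
$\lambda_2=(K+1)(6c_2+\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}$(b)$]
For large $n$ we have $1\le\log n\le\mu\le n$, so
$m:=\lceil\mu/\log n\rceil$ is at most $\min(n,2\mu/\log n)$. Fix a partition of
$[n]$ into nonempty blocks $A_1,\ldots,A_m$, each of size at most
$\lceil n/m\rceil\le 2n(\log n)/\mu$. As no index is corrupted, a $k$-good
decomposition can be restricted to any subset, and $k$-good decompositions of
disjoint sets can be joined. With Lemma~\ref{lem_det}$(ii)$ this gives
\begin{equation}\label{block}
0\le\tau_k-\tau_k([n]\setminus A_j)\le\tau_k(A_j)\le\frac{KL_j}{k},
\qquad\text{where } L_j:=M(A_j)+k.
\end{equation}
By~\eqref{moments} we have $\E e^{L_j}\le en\cdot n^4\cdot e^k\le n^{6+\gamma}$.
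Since $L_j\ge1$ and $(\log x)^2$ is increasing and concave on $[e,\infty)$,
Jensen's inequality yields $\E L_j^2\le(6+\gamma)^2(\log n)^2$.

Now apply Lemma~\ref{lem_std}$(ii)$ to $Z=\tau_k$, with $\xi_j$ the data in block
$A_j$ and $Z_j=\tau_k([n]\setminus A_j)$. By~\eqref{block},
\[
\var(\tau_k)\le m\,\frac{K^2(6+\gamma)^2(\log n)^2}{k^2}
\le 2K^2(6+\gamma)^2\,\frac{\mu\log n}{k^2}.
\]
Finally, $\E\tau_k\ge\E M/k\ge\mu/k$ by Lemma~\ref{lem_det}$(i)$
and~\eqref{moments}. Dividing by $(\E\tau_k)^2$ and using $\mu\ge c_1\Delta$, we
obtain~\eqref{relvar} with $\lambda_3=2K^2(6+\gamma)^2/c_1$.
\end{proof}

\end{document}
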